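# On the VC Dimension of Recurrent Networks: A Rational Approximation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Koiran and Sontag (1998) studied the VC dimension of recurrent networks with $w$ weights on inputs of length $k$. They placed it between $wk$ and $w^2k$ for piecewise polynomial activations, and between $wk$ and $w^4k^2$ for the sigmoid. We close both gaps at polynomial precision. For labelings that survive errors of size $2^{-B}$, the dimension is $\Theta(wk\log w)$ whenever $Ck\log w\le B\le w^{O(1)}$. The upper bound grows only with $\log B$, and it extends to gated networks, transformers and selective state-space models. At unbounded precision we improve the lower bound but do not close the gaps. We prove instead that there is a barrier: an upper bound of $wk\cdot\mathrm{polylog}(wk)$ would imply that the permanent requires arithmetic circuits of size $2^{n^{\Omega(1)}}$.

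## 1 Introduction

A recurrent network reuses its weights at every position, so its capacity depends on the input length as well as on the number of weights. For most activations in common use, this dependence is known only up to polynomial factors.

Koiran & Sontag (1998) proved the bounds in the middle column below and asked for the gaps to be closed. Dooley et al. (2026) report that the problem is still open. Feedforward piecewise polynomial networks with $W$ weights and depth $L$ have a similar gap, between $WL\log(W/L)$ and $WL^2+WL\log W$ (Bartlett et al., 1998; 2019).

| Activation | Koiran–Sontag | This work, $Ck\log w\le B\le w^{O(1)}$ |
|---|---|---|
| Piecewise polynomial | $\Omega(wk)$, $O(w^2k)$ | $\Theta(wk\log w)$ |
| Sigmoid | $\Omega(wk)$, $O(w^4k^2)$ | $\Theta(wk\log w)$ |

We organize the problem by the number of bits $B$ needed to realize a labeling reliably. For continuous activations, the usual VC dimension is the limit $B\to\infty$. Counting rounded weight vectors gives $O(wB)$, which leaves open whether capacity keeps growing with precision. We show that it stays constant, up to a constant factor, from $B\approx k\log w$ through the whole polynomial range.

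**Our contributions** are as follows. (i) We raise the lower bound to $\Omega(wk\log w)$, also for the usual VC dimension. (ii) We prove the upper bound $O(wk\log(wkB))$, as a case of a bound for general computation graphs. (iii) We show that small circuits for the permanent would make the usual VC dimension polynomially larger. Removing the precision condition from (ii) would therefore separate $\mathsf{VP}$ from $\mathsf{VNP}$.

## 2 Related Work

The classical upper bounds count sign patterns of polynomials (Warren, 1968; Goldberg & Jerrum, 1995) or of Pfaffian functions (Karpinski & Macintyre, 1997). The layer-by-layer count of Bartlett et al. (1998) also applies to shared weights. It gives $O(wk\log(wk))$ for piecewise linear activations and $O(wk^2+wk\log w)$ for piecewise polynomial ones. Lipschitz covering bounds depend linearly on the bit length of the weights (Anthony & Bartlett, 1999).

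Our lower bound adapts the multi-bit extraction of Bartlett et al. (2019) to a recurrent loop. It simulates ideal gates by limits, as Koiran & Sontag (1998) do.

Our upper bound uses Newman's (1964) rational approximation of the step function, in a form close to that of Beigel et al. (1995). Paturi & Saks (1994), DasGupta & Schnitger (1993) and Telgarsky (2017) used such approximations to study what networks can represent. We apply them to the dependence on the parameters.

The barrier uses a polynomial whose exponents lie on a parabola. This device comes from work on Newton polygons by Koiran et al. (2015) and Hrubeš & Yehudayoff (2021). To our knowledge, iterating it and connecting it to VC dimension are new.

## 3 Background

**Notations.** We write $[p]=\{1,\dots,p\}$ and $H(z)=\mathbb 1[z>0]$. Logarithms in bounds are binary. Constants depend only on the activations.

**Recurrent networks.** On input $x\in\mathbb R^k$, a network computes
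$$h_t=\sigma(Ah_{t-1}+ux_t+u'),\qquad f(x)=c^\top h_k+c_0,$$
and labels $x$ by $H(f(x))$. An architecture fixes which entries of $A,u,u',c$ are zero. The remaining entries, together with $c_0$ and $h_0$, are its weights. Let $V_\sigma(w,k)$ be the largest VC dimension of an architecture with at most $w$ weights.

We call $\sigma$ *standard* if it is the sigmoid, tanh, or a piecewise polynomial function with at least two distinct pieces, not all constant. It is *curved* if, in addition, $\sigma''\neq0$ somewhere.

**Computation graphs.** A graph has parameters, inputs and constants at its sources. Its gates are:

- sums, products and softmax coordinates, of any fan-in;
- unary functions from a fixed finite list, drawn from piecewise polynomials, sigmoid, tanh, softplus, $\exp$, $\ln$, $\sqrt z$ and $1/z$.

The *singular points* of a unary gate are its discontinuities, and $0$ for the last three functions. A recurrent network is a graph with $O(wk)$ edges and depth $O(k)$.

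**Precision.** Let $B\ge2$ be an integer. The arguments of a gate are *admissible* if they lie in its domain, are at distance at least $2^{-B}$ from its singular points, and both they and the gate's value have modulus at most $2^B$.

**Definition 1.** A parameter vector assigns a label to $x$ *with precision $B$* if the following holds however errors of modulus at most $2^{-B}$ are added to the gate outputs. Every gate receives admissible arguments, and the final output is nonzero with the sign prescribed by the label. The dimension $\mathrm{VC}^B$ is the largest size of a set on which every labeling can be assigned with precision $B$.

Define $V^B_\sigma(w,k)$ accordingly. Clearly $V^B_\sigma\le V_\sigma$. For continuous $\sigma$, equality holds for all large $B$: shattering involves finitely many evaluations, and a small shift of $c_0$ makes all their outputs nonzero.

**Arithmetic circuits.** Circuits are over $\mathbb R$, with affine gates of any fan-in and products of fan-in two. Size is the number of wires. The clique polynomial is
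$$K_b(Y)=\sum_{e\in\{0,1\}^b}\ \prod_{0\le i\le j<b}Y_{ij}^{\,e_ie_j}.$$

We use three published results.

- **(F1)** A family of $m\ge W$ polynomials of degree at most $D\ge1$ in $W$ real variables has at most $(8eDm/W)^W$ sign patterns in $\{-,0,+\}^m$ (Warren, 1968; Goldberg & Jerrum, 1995).
- **(F2)** The family $(K_b)$ is in $\mathsf{VNP}$, so $K_b$ is a projection of a permanent of order $b^{O(1)}$ (Valiant, 1979).
- **(F3)** A polynomial of degree $r$ with a circuit of size $s$ has a circuit of size $(sr)^{O(1)}$ and depth $O(\log r)$ (Valiant et al., 1983).

## 4 Theoretical Results

Sec. 4.1 reduces both of our constructions to a simpler model. Secs. 4.2 and 4.3 give the matching bounds, and Sec. 4.4 treats unbounded precision. Complete proofs are in Appendix A.

### 4.1 Model Simplification

An *ideal network* is a recurrent network in which each unit applies one of $z$, $H(z)$ or $z^2$. A standard activation can simulate these units.

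**Lemma 1.** *Let $\sigma$ be standard. There is a constant $C$ such that, for $0<\delta<1/C$, each of $z$ and $H(z)$ has an approximant*
$$c_0+\sum_{j\le C}c_j\,\sigma(\alpha_jz+\alpha'_j)$$
*with coefficients of modulus at most $\delta^{-C}$. Its error is at most $\delta$ for $|z|\le1/\delta$, where for $H$ we also require $|z|\ge\delta$. On this range, the arguments of $\sigma$ stay at distance at least $\delta^C$ from its breakpoints. If $\sigma$ is curved, the same holds for $z^2$.*

We replace each ideal unit by its $\sigma$-units and absorb the $c_j$ into outgoing weights and biases. This multiplies the number of weights by a constant and adds no time steps.

### 4.2 Expressivity

**Theorem 1.** *For every standard $\sigma$ there is a constant $C$ such that, for $w\ge C$, $k\ge5$ and $B\ge Ck\log w$,*
$$V_\sigma(w,k)\ \ge\ V^B_\sigma(w,k)\ \ge\ \frac{wk\log w}{C}.$$

The labels are stored as the digits of $\Theta(w)$ weights, in a base close to $w^{1/3}$. The first input symbol selects a weight, and a loop removes one digit every two steps. A later symbol selects one bit of one digit.

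### 4.3 Generalization

**Theorem 2.** *A computation graph with $W$ parameters, $S$ edges and depth $L$ satisfies*
$$\mathrm{VC}^B=O\big(WL\log(SB)\big).$$

The proof rests on the next lemma.

**Lemma 2.** *For every gate of fan-in at most $S$, there is a ratio of polynomials of degree $(SB)^{O(1)}$ that is defined, and within $2^{-B}$ of the gate, at all admissible arguments.*

After this replacement, the output on a fixed input is a single rational function of the parameters, of degree $(SB)^{O(L)}$. It preserves every label assigned with precision $B$. One application of (F1) then gives the theorem.

**Corollary 1.** *Let $\sigma$ be standard, $w\ge C$, $k\ge5$ and $B\ge Ck\log w$. Then*
$$\Omega(wk\log w)\le V^B_\sigma(w,k)\le O\big(wk\log(wB)\big).$$
*In particular, $V^B_\sigma(w,k)=\Theta(wk\log w)$ when $B\le w^{O(1)}$. If $\sigma$ is piecewise linear and $k\le w^{O(1)}$, then also $V_\sigma(w,k)=\Theta(wk\log w)$.*

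For longer sequences and $B=(wk)^{O(1)}$, the two bounds differ by a factor $O(1+\log k/\log w)$. The upper bound can also be stated in terms of margins.

**Corollary 2.** *Consider a sigmoid or tanh architecture with weights and inputs of modulus at most $R\ge2$. A set that it shatters with margin $\gamma\le1$ has size $O\big(wk\log(wk\log(R/\gamma))\big)$.*

The Lipschitz covering argument gives $O(wk\log(wR)+w\log(1/\gamma))$. For $R=2^w$ and constant $\gamma$, that is $O(w^2k)$, while Corollary 2 gives $O(wk\log(wk))$.

**Other architectures.** Theorem 2 gives $O(wk\log(wkB))$ for an LSTM or GRU layer, and $O(WL\log(WB))$ for feedforward networks. For $L$-layer softmax transformers and Mamba models on length $k$, it gives $O(WL\log(WkB))$. Here a selective scan is written in its unrolled polynomial form $h_t=\sum_{j\le t}\big(\prod_{j<i\le t}\bar A_i\big)\bar B_jx_j$ (see Cohen-Karlik et al., 2025), which has constant depth.

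### 4.4 Unbounded Precision

**Theorem 3.** *For every curved $\sigma$ there is a constant $C$ with the following property. Suppose $K_b$, with $b\ge2$, has a circuit of size $s$ and depth $d$. Put $\bar d=d+\log b$. If $w\ge Cbs\bar d$ and $k\ge C(b+\bar d)$, then*
$$V_\sigma(w,k)\ \ge\ \frac{wkb}{C\bar d}.$$

The labels are now stored in the exponent of a weight $\xi$. Given the powers $\xi^{2^i}$, signed evaluations of $K_b$ reveal $b$ bits of that exponent at once. Computing these powers takes $b$ steps, but the cost is paid only once. Deleting a digit from the exponent is a multiplication, so all the stored powers can be updated in parallel.

**Corollary 3.** *Let $\sigma$ be curved.*

1. *If $\mathsf{VP}=\mathsf{VNP}$ over $\mathbb R$, there is $c>0$ such that $V_\sigma(w,k)=\Omega(wk\,\mu/\log\mu)$ for large $\mu=\min\{k,w^c\}$.*
2. *If $V_\sigma(w,k)\le wk\cdot\mathrm{polylog}(wk)$, then the $n\times n$ permanent requires circuits of size $2^{n^{\Omega(1)}}$.*

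*Both statements also hold for feedforward networks with $w$ weights and depth $k$.*

## 5 Discussion

**The quadratic term.** The layer-by-layer argument applies (F1) once per time step and pays for a degree $2^{O(k)}$ each time. This produces the term $wk^2$. Theorem 2 pays for the degree only once. At unbounded precision, however, Corollary 3 shows that $\mathsf{VP}=\mathsf{VNP}$ would make $wk^2$ tight up to a factor $\log k$ when $k\le w^c$. So an upper bound $O(wk^{2-\varepsilon}+wk\log w)$ would already separate these classes. The same applies to the $WL^2$ term for feedforward networks.

**What a larger lower bound would need.** By Theorem 2, shattering $\lambda\,wk\log(wk)$ sequences requires $B\ge(wk)^{\Omega(\lambda)}$ once $\lambda$ exceeds a constant. For $k\le w^{O(1)}$, reaching $w^2k$ would require exponentially many bits.

## 6 Conclusions

At polynomial precision, sigmoid, ReLU and higher-degree piecewise polynomial recurrent networks have the same worst-case capacity, $\Theta(wk\log w)$. For curved activations, proving a comparable upper bound at unbounded precision is at least as hard as proving circuit lower bounds for the permanent. Appendix B states what remains open.

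## A Proofs

### A.1 Model Simplification

**Proof of Lemma 1.** Put $\varepsilon=\delta^4$. At a smooth point $z_0$ with $\sigma'(z_0)\ne0$, or respectively $\sigma''(z_0)\ne0$, Taylor's theorem gives
$$\frac{\sigma(z_0+\varepsilon z)-\sigma(z_0)}{\varepsilon\sigma'(z_0)}=z+O(\varepsilon z^2),$$
$$\frac{\sigma(z_0+\varepsilon z)+\sigma(z_0-\varepsilon z)-2\sigma(z_0)}{\varepsilon^2\sigma''(z_0)}=z^2+O(\varepsilon^2z^4).$$
Both errors are $O(\delta^2)$.

For the sigmoid and tanh, an affine image of $\sigma(z/\varepsilon)$ approximates $H$. For piecewise polynomial $\sigma$, take a breakpoint $z_0$ where distinct pieces $P_-$ and $P_+$ meet. Choose $\nu\ge0$ with $P_-^{(\nu)}(z_0)\ne P_+^{(\nu)}(z_0)$.

Form the $\nu$-th forward difference quotient of $\sigma$ at $z_0+\varepsilon z$, with step $\delta^6$. For $\delta\le|z|\le1/\delta$, all its evaluation points lie in the piece selected by the sign of $z$, at distance at least $\delta^5/2$ from $z_0$. By the mean value theorem for differences, the quotient equals $P_\pm^{(\nu)}(z_0)+O(\delta^3)$. A fixed affine map sends the two limits to $0$ and $1$. ∎

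**A shared interface.** Both constructions use the following ideal units, for $i\in[p]$ and $0\le\beta<b$. Right-hand sides refer to the current input and the previous state.
$$a_i\leftarrow H(x-i+\tfrac12),\qquad v_\beta\leftarrow H(-x-\beta-\tfrac12),$$
$$o_\beta\leftarrow H(e_\beta+v_\beta-v_{\beta+1}-\tfrac32),\qquad g\leftarrow g+\textstyle\sum_\beta o_\beta.$$
Here $v_b=0$, and each $e_\beta$ is a $\{0,1\}$-valued linear function of the rest of the state. These units start at zero, and the output is $g-\frac12$. Given stored numbers $\theta_1,\dots,\theta_p$ and $\theta_0=0$, put
$$\lambda=\sum_{i\in[p]}(\theta_i-\theta_{i-1})a_i.$$

Suppose that $x_1=i$, that $x_\tau=-\beta-1$ at one time $1<\tau\le k-2$, and that all other inputs lie in $[0,\frac1{16}]$. Then:

- $\lambda=\theta_i$ at time 1, and $\lambda=0$ at all other times;
- the output is $\frac12$ if $e_\beta=1$ at time $\tau$, and $-\frac12$ otherwise;
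- every argument of $H$ in the interface has modulus at least $\frac14$.

### A.2 Expressivity

**Proof of Theorem 1.**

*Construction.* Let $b=\lfloor\frac13\log w\rfloor$, $Q=2^b$, $r=\lfloor(k-3)/2\rfloor$ and $p=\lfloor w/C_1\rfloor$. Add to the interface the following units, all starting at zero:
$$z\leftarrow Qy-\sum_{j=1}^{Q-1}t_j+\lambda,\qquad y\leftarrow z,\qquad t_j\leftarrow H(z-j/Q).$$
Set $e_\beta=\sum_j(\mathrm{bit}_\beta(j)-\mathrm{bit}_\beta(j-1))\,t_j$. The ideal network has $O(p+Qb)$ weights. For large $C_1$ and $w$, its simulation therefore has at most $w$ weights.

A labeling of the triples $(i,\rho,\beta)\in[p]\times[r]\times\{0,\dots,b-1\}$ defines $b$-bit integers $n_{i\rho}$. Store
$$\theta_i=\sum_{\rho=1}^r n_{i\rho}Q^{-\rho}+\tfrac12Q^{-k}.$$
The input for $(i,\rho,\beta)$ has $x_1=i$, $x_{2\rho+1}=-\beta-1$, and zeros elsewhere.

By induction, $z$ is the fractional part of $Q^{\rho-1}\theta_i$ at time $2\rho$, and is zero at odd times. At time $2\rho+1$ we thus have $t_j=\mathbb 1[j\le n_{i\rho}]$, so $e_\beta=\mathrm{bit}_\beta(n_{i\rho})$. Hence $prb=\Omega(wk\log w)$ inputs are shattered. Up to time $k$, every argument of $H$ has modulus at least $Q^{-k}/2$.

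*Precision.* Every ideal pre-activation has modulus at most $w$, and the incoming weights of each unit have $\ell_1$ norm at most $w$. Apply Lemma 1 with $\delta=w^{-3k}$. Call $c_0+\sum_jc_jh_j$ the *decoded value* of an ideal unit, where the $h_j$ are its $\sigma$-units. Initialize these so that the decoded value is within $\delta$ of zero.

All weights of the simulation are $\delta^{-O(1)}$, and $\sigma$ is $O(1)$-Lipschitz near the arguments used. Let $B$ be at least a large constant times $\log(1/\delta)$. Then the errors of Definition 1 change each newly computed decoded value by at most $\delta$. Moreover, all gate arguments are admissible as long as the decoded pre-activations stay in the ranges of Lemma 1.

Let $\eta_t$ be the largest error of a decoded value at time $t$. If $w\eta_{t-1}\le Q^{-k}/4$, those ranges are respected at time $t$, and each step unit sees the correct sign. Thus $\eta_t\le w\eta_{t-1}+2\delta$. Induction gives $\eta_t\le4\delta w^t$, which maintains the condition for all $t\le k$. The output error is below $\frac12$, so $B=O(k\log w)$ suffices. ∎

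### A.3 Generalization

**Proof of Lemma 2.** Sums and products are already polynomials. Let $g$ be a unary gate.

*Step 1: polynomial pieces.* We claim that for some $N=B^{O(1)}$ there are:

- points $z_1<\dots<z_r$ of modulus at most $2^N$, with $r\le N$;
- polynomials $P_0,\dots,P_r$ of degree at most $N$, with coefficients of modulus at most $2^N$,

such that
$$|P_i(z)-g(z)|\le\epsilon:=\frac{2^{-B}}{4r+4}\tag{1}$$
for every admissible $z$ within $2^{-N}$ of $I_i=[z_i,z_{i+1}]$. Here $z_0=-\infty$ and $z_{r+1}=\infty$.

If $g$ is piecewise polynomial, use its own pieces. Near a continuous breakpoint, adjacent pieces differ by $O(2^{-N})$. Near a discontinuity there are no admissible points once $N>B$.

For sigmoid, tanh, softplus and $\exp$, cut $[-CB,CB]$ into unit intervals. On the unit disc around each midpoint, $g$ is holomorphic and bounded by $2^{O(B)}$. By Cauchy's estimates, its Taylor polynomial of degree $O(B)$ satisfies (1). On the two unbounded intervals, use the asymptote $0$, $\pm1$ or $z$. For $\exp$, the right one contains no admissible point.

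For $\ln$, $\sqrt z$ and $1/z$, argue in the same way on the intervals $[2^j,2^{j+1}]$ with $|j|\le B+1$, using discs of radius $2^j$. For $1/z$, include their negatives. The remaining intervals have no admissible point nearby.

*Step 2: joining the pieces.* For an integer $J$, define
$$\pi(z)=\prod_{j=-J}^{J}(z+2^j)^{2J},\qquad \phi(z)=\frac{\pi(z)}{\pi(z)+\pi(-z)}.$$
The denominator is positive on $\mathbb R$, and $0\le\phi\le1$.

For $2^{-J}\le z\le2^J$, each ratio $|2^j-z|/(2^j+z)$ is at most 1, and one of them is at most $1/3$. Hence $\pi(-z)/\pi(z)\le9^{-J}$. By symmetry, $|\phi(z)-H(z)|\le9^{-J}$ whenever $2^{-J}\le|z|\le2^J$.

Now put
$$\tilde g(z)=P_0(z)+\sum_{i=1}^r\big(P_i(z)-P_{i-1}(z)\big)\,\phi(z-z_i).$$
For admissible $z\in I_l$,
$$\tilde g(z)-P_l(z)=\sum_{i=1}^r\big(P_i(z)-P_{i-1}(z)\big)\big(\phi(z-z_i)-\mathbb 1[i\le l]\big).$$
A term with $|z-z_i|\le2^{-N}$ has modulus at most $2\epsilon$, by (1). If $J>N+B$, every other term has modulus at most $2^{O(NB)}9^{-J}$. This is at most $2\epsilon$ for a suitable $J=O(NB)$. Thus $|\tilde g-g|\le(2r+1)\epsilon\le2^{-B}$, and $\tilde g$ has degree $N+O(rJ^2)=B^{O(1)}$.

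*Step 3: softmax.* Let $M=B+2$ and $g_M(u)=\exp(\min\{u,M\})$. The $i$-th softmax coordinate is within $e^{-M}$ of $1/\sum_jg_M(z_j-z_i)$. Indeed, the two agree unless clipping occurs, and then both are at most $e^{-M}$.

Steps 1 and 2 apply to $g_M$ at precision $O(B+\log S)$, with the constant piece $e^M$ to the right of $M$. The sum is at least 1, so substituting the approximant changes its reciprocal by at most $2^{-B-1}$. The resulting degree is $(SB)^{O(1)}$. ∎

**Proof of Theorem 2.** Replace each gate $v$ by the ratio $p_v/q_v$ from Lemma 2, of degree at most $E=(SB)^{O(1)}$. Suppose $\theta$ labels $x$ with precision $B$. By induction in topological order, evaluating the new graph is one of the perturbed evaluations in Definition 1. So no denominator vanishes, and the label is preserved.

Fix $x$. We claim that the values at depth at most $l$ can be written as $N_v(\theta)/Q_l(\theta)$, with a common denominator and all degrees at most $\Delta_l=(1+SE)^l$. This is clear for $l=0$.

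At a gate $v$ of depth $l+1$, substitute these fractions into $p_v$ and $q_v$, and multiply both by $Q_l^E$. This gives polynomials $\hat p_v,\hat q_v$ of degree at most $E\Delta_l$. Take $Q_{l+1}=Q_l\prod_v\hat q_v$. It and all the new numerators have degree at most $(1+SE)\Delta_l$, which proves the claim. The same induction shows that $Q_l(\theta)\ne0$ whenever $\theta$ labels $x$ with precision $B$.

The label is therefore the sign of the polynomial $N_{\rm out}Q_L$, of degree at most $D=2\Delta_L$. If $m\ge W$ inputs are shattered with precision $B$, then (F1) gives $2^u\le8eDu$ for $u=m/W$. Since $u\le2\cdot2^{u/2}$, we obtain
$$m\le2W\log(16eD)=O\big(WL\log(SB)\big).\qquad∎$$

**Proof of Corollary 1.** Combine Theorems 1 and 2, noting that $k\le B$.

For the last statement we recall the argument of Bartlett et al. (1998). Let $\sigma$ be piecewise linear, and fix $m\ge w$ inputs. Once the pieces used before time $t$ are fixed, the pre-activations at time $t$ are polynomials of degree $O(k)$ in the weights. By (F1), their $O(mw)$ comparisons with breakpoints have at most $(Cmk)^w$ outcomes. The same holds for the final outputs. Shattering forces $2^m\le(Cmk)^{w(k+1)}$, so $m=O(wk\log(wk))$. ∎

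**Proof of Corollary 2.** Both activations are bounded and 1-Lipschitz. Under the errors of Definition 1, the state error satisfies $\eta_t\le wR\,\eta_{t-1}+(w+2)2^{-B}$. For some $B=O(k\log(wR)+\log(1/\gamma))$, all arguments are therefore admissible and the output changes by less than $\gamma$. Apply Theorem 2. ∎

### A.4 Unbounded Precision

**Proof of Theorem 3.** Put $Q=2^b$.

*Step 1: reading a digit.* Let $q\ge16$ and $\xi=q^{2(n^*+f)}$, where $n^*\in\{0,\dots,Q-1\}$ and $0\le f\le\frac14$. Consider
$$F_\beta=\sum_{n=0}^{Q-1}(-1)^{\mathrm{bit}_\beta(n)}\,\xi^nq^{-n^2}.$$
Relative to the term $n^*$, the term $n^*+j$ has modulus $q^{2fj-j^2}\le4^{-|j|}$. These ratios sum to at most $2/3$ over $j\ne0$. Hence $F_\beta\ne0$ and $H(-F_\beta)=\mathrm{bit}_\beta(n^*)$.

*Step 2: one round.* Define a circuit on registers $X_0,\dots,X_{b-1}$ and $R_0,\dots,R_{2b-1}$ as follows.

1. Set $Y_{ii}=X_iR_{2i}$, and $Y_{ij}=R_{i+j+1}$ for $i<j$.
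2. For each $\beta$, set $e_\beta=H(-K_b(Y^{(\beta)}))$, where $Y^{(\beta)}$ is $Y$ with $Y_{\beta\beta}$ negated.
3. Set $X'_i=X_i\prod_{j<b}(1-e_j+e_jR_{i+j+1})$.

Suppose $X_i=\xi^{2^i}$ and $R_l=q^{-2^l}$. Expanding $n$ and $n^2$ in the bits of $n$ gives $K_b(Y^{(\beta)})=F_\beta$. So $e$ holds the bits of $n^*$, and
$$X'_i=\big(\xi q^{-2n^*}\big)^{2^i}.\tag{2}$$
If instead $X=0$ or $R=0$, then every $Y_{ii}$ vanishes. In that case $K_b(Y^{(\beta)})=1$, $e=0$ and $X'=X$.

Implement products by $4uv=(u+v)^2-(u-v)^2$, and insert identity units so that all paths have equal length. Feeding $X'$ back to $X$ gives an ideal loop of some period $D\ge2$, with $D=O(\bar d)$. It has $O(bs\bar d)$ weights, because $s\ge b$. Delay the bits $e$ so that they reach the interface $D$ steps after their round starts.

*Step 3: loading the registers.* Let $\Lambda$ be the least multiple of $D$ that is at least $2b+2$. Using two squaring chains and delay lines, arrange that:

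- $R_l$ at time $t$ equals $(x_{t-\Lambda+1})^{2^l}$;
- $X_i$ at time $t$ equals the value fed back by the loop, plus the $2^i$-th power of the value of $\lambda$ at time $t-\Lambda$.

This takes $O(p+b\Lambda)$ weights, as $\lambda$ is first collected in a single unit. Start the network in its stationary state for zero input, with $X=R=0$ and the interface at zero. This amounts to setting $x_t=0$ for $t\le0$.

*Step 4: shattering.* Let $r=\lfloor(k-3-\Lambda)/D\rfloor$, which is $\Omega(k/\bar d)$ by hypothesis. Put $q_\rho=16^{(4Q)^{r-\rho}}$ for $\rho\in[r]$. Given labels grouped into $b$-bit integers $n_{i\rho}$, store
$$\theta_i=\prod_{\rho=1}^rq_\rho^{\,2n_{i\rho}}.$$
The input for $(i,\rho,\beta)$ is
$$x_1=i,\qquad x_{2+(\rho'-1)D}=1/q_{\rho'}\ \ (\rho'\in[r]),\qquad x_{1+\Lambda+\rho D}=-\beta-1,$$
with zeros elsewhere. These positions are distinct, since $D\ge2$ divides $\Lambda$. The inputs do not depend on the labels.

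Round $\rho$ starts at time $1+\Lambda+(\rho-1)D$, with $R_l=q_\rho^{-2^l}$. By induction using (2), the registers $X$ then hold the powers of
$$\xi=\prod_{\rho'\ge\rho}q_{\rho'}^{\,2n_{i\rho'}}=q_\rho^{\,2(n_{i\rho}+f)},\qquad 0\le f\le\frac{Q-1}{4Q-1}<\frac14.$$
So $e$ holds the bits of $n_{i\rho}$ at time $1+\Lambda+\rho D\le k-2$, and the interface outputs the required label.

At every time other than these $r$ starting times, $X=0$ or $R=0$. Hence no step unit ever receives the argument $0$. There are finitely many labelings and inputs, so the simulation of Lemma 1 reproduces all labels when $\delta$ is small enough. Taking $p=\lfloor w/C_1\rfloor$ keeps the number of weights below $w$. The network shatters $prb=\Omega(wkb/\bar d)$ inputs. ∎

**Proof of Corollary 3.** The degree of $K_b$ is at most $b^2$. If its circuit size is $s_0$, then (F3) gives $s=(s_0b)^{O(1)}$ and $\bar d=O(\log b)$.

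For part 1, (F2) and $\mathsf{VP}=\mathsf{VNP}$ give $s_0=b^{O(1)}$. For small enough $c$, Theorem 3 then applies with $b=\Theta(\min\{k,w^c\})$.

For part 2, apply Theorem 3 with $k=\Theta(b)$ and $w=(s_0b)^{O(1)}$. The assumed upper bound yields $b/\log b\le\mathrm{polylog}(s_0b)$, so $s_0\ge2^{b^{\Omega(1)}}$. By (F2), this bound transfers to the permanent.

For feedforward networks, unroll the construction and feed $x_t$ to layer $t$. The ideal address units $a_i$ vanish after time 1, so only one copy of them is needed. The result has depth $k+1$ and $O(p+kbs\bar d)$ weights. Both arguments go through with a smaller $c$. ∎

## B Limitations

We do not determine $V_\sigma(w,k)$ at unbounded precision for curved activations. Corollary 3 is a barrier to near-linear upper bounds. It does not show that the dimension exceeds $wk\log w$.

When $B$ is superpolynomial in $w$, our bounds leave a factor $\log B/\log w$. Definition 1 requires robustness to all small errors, so it does not cover networks that exploit a particular rounding rule. Pure threshold networks, which Koiran and Sontag also considered, are outside the scope of our lower bound.
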